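\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\occ}{\textup{occ}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Inheritance for the occlusion process: a direct proof of the Law of Large Numbers and of geometric ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The occlusion process of Hird and Maire replaces some states of an MCMC chain by fresh draws from the target restricted to a region. They prove that it satisfies the Law of Large Numbers, for every integrable function and every initial distribution, exactly when the underlying chain does. Their proof is a reduction to an ergodic theorem for general Markov chains. We give a complete proof that consists of two computations with a single event, and assumes only the Markov property and dominated convergence. We also show that the two processes are at exactly the same total variation distance from equilibrium, which gives the inheritance of geometric ergodicity without drift functions or small sets. The remaining inheritance theorems are proved as well.
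\end{abstract}

\section{Introduction}\label{section:intro}

A Markov chain Monte Carlo (MCMC) method estimates an expectation under a target $P$ by an average along a $P$-invariant chain. Any modification meant to lower the variance of this average has to keep it consistent. The \emph{occlusion process} of \citet{hird} is such a modification. The state space is cut into regions, and each state of the chain may be replaced in the average by a draw from $P$ restricted to the region containing that state.

The five theorems of \citet{hird} say that convergence properties pass from the chain to the occlusion process. We take the principal one to be their Theorem~10, the inheritance of the Law of Large Numbers (LLN). Its difficulty is that the function is merely integrable, while the initial distribution is arbitrary and may be singular with respect to equilibrium. We prove it in that generality, and we include the other four theorems, which need only a few more lines.

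Hird and Maire deduce their LLN from \citet[Proposition 3.5]{douc23}: a kernel with an invariant probability measure satisfies the LLN from every initial distribution if and only if its bounded harmonic functions are constant. \citet[Theorem 5]{andral} treat the importance Markov chain in the same way. The deduction is short because the criterion contains the difficulty. The standard route to such a criterion has four stages; see \citet[Section 17.1]{meyn} or \citet[Section 5.2]{douc18}. Martingale convergence identifies bounded harmonic functions with shift-invariant random variables. A zero-one law follows, so the stationary chain is ergodic. Birkhoff's theorem then gives the LLN in equilibrium. A further harmonic function carries it to other initial distributions. The streamlined treatments of MCMC by \citet{asmussen} and \citet{forre} also take Birkhoff's theorem as an input.

Our proof looks at one event only, namely that the partial sums of a function with negative mean are unbounded above. Averaging along the underlying chain shows that the probability of this event does not depend on the starting point. That fact is used twice. Firstly, it allows us to start in equilibrium. Secondly, it makes the event independent of the first summand, and a one-line inequality then forces its probability to vanish. Martingale convergence, the zero-one law and the separate extension to arbitrary initial distributions all drop out. Of the proof of Birkhoff's theorem only that one inequality remains, with no conditioning on the invariant $\sigma$-algebra.

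The individual devices are classical. The inequality is a form of the argument of \citet{garsia}, integrated over the event of unbounded sums as in \citet[proof of Theorem 4.1.2]{katok}. The reduction of an LLN to one-sided boundedness appears there too, and in \citet{curien}. Averaging over time is a familiar way to see that a harmonic function is constant, see e.g.\ \citet[Proposition 3.2]{benoist}. Our contribution is to apply both devices to the same event, so that the theory which usually lies between them is not needed. None of our proofs invokes a result from these references.

\subsection{Notation}

Let $(\X,\mathcal{X})$ be a measurable space, $P$ a probability measure on it, and $K$ a Markov kernel with $PK=P$. All functions are measurable and real-valued. We write $\mu(f):=\int f\,d\mu$ and $Kf(x):=\int f(x')K(x\to dx')$. For a class of functions $\F$ we put $D_\F(\mu,\mu'):=\sup_{f\in\F}|\mu(f)-\mu'(f)|$. The class of all $[0,1]$-valued functions gives the total variation distance $\|\mu-\mu'\|_{TV}$.

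Fix a measurable partition $\{\X_i:i\in[R]\}$ of $\X$ with $P(\X_i)>0$, where $[R]:=\{1,\dots,R\}$. We set $P_i:=P(\,\cdot\mid\X_i)$ and let $\rho(x)$ be the index of the region containing $x$. Fix also occlusion probabilities $\alpha:[R]\to[0,1]$.

\subsection{Paper Structure}

Section~\ref{section:process} defines the process and records a factorisation of its kernel. Section~\ref{section:inherited} states the inheritance results: the LLN in Theorem~\ref{thm:LLN}, convergence in a given norm in Theorem~\ref{thm:norms}, and geometric ergodicity in Theorem~\ref{thm:geometric}. Section~\ref{section:discussion} discusses their scope. The proofs are in Appendix~A, the main one being Section~\ref{proof:LLN}.

\section{The occlusion process}\label{section:process}

The process has states $W_t=(X_t,S_t,Y_t)$ in $\W:=\X\times\{0,1\}\times\X$. Here $X_t$ is the state of the chain, $Y_t$ is its candidate replacement, and $S_t$ records whether the replacement is made. Let $\Lambda$ be the Markov kernel from $\X$ to $\W$ that keeps $x$ and draws the other two coordinates:
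\[
\Lambda g(x):=\int_\X\Big(\big(1-\alpha(\rho(x))\big)g(x,0,y)+\alpha(\rho(x))\,g(x,1,y)\Big)P_{\rho(x)}(dy).
\]
The kernel and the equilibrium distribution in \citet[equations (5) and (7)]{hird} are then
\begin{equation}\label{eqn:definition}
K_\occ g(x,s,y):=K\Lambda g(x),\qquad P_\occ:=P\Lambda .
\end{equation}
We write $\PP_\nu$ and $\EE_\nu$ for the law and expectation of the $K_\occ$-chain $\{W_t\}_{t\ge1}$ with $W_1\sim\nu$, and $\PP_w$ when $\nu=\delta_w$. A function $f$ on $\X$ is also regarded as a function on $\W$ through the first coordinate, so that $\Lambda f=f$.

\begin{lem}\label{lem:factorisation}
Let $\nu$ be a probability measure on $\W$ with first marginal $\mu$. For $t\ge1$, whenever the integrals converge absolutely,
\begin{equation}\label{eqn:factorisation}
K_\occ^tg=K^t\Lambda g\qquad\text{and}\qquad(\nu K_\occ^t-P_\occ)(g)=(\mu K^t-P)(\Lambda g).
\end{equation}
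Moreover $\{X_t\}$ is a Markov chain with kernel $K$, and $K_\occ$ leaves $P_\occ$ invariant.
\end{lem}

The verification is in Section~\ref{proof:factorisation}.

The occluded estimator of $P(f)$ is $\hat\mu_\occ:=n^{-1}\sum_{t=1}^nf_\occ(W_t)$, where $f_\occ(x,s,y):=(1-s)f(x)+sf(y)$. For $f\in L^1(P)$ we put
\[
f_\alpha(x):=\Lambda f_\occ(x)=\big(1-\alpha(\rho(x))\big)f(x)+\alpha(\rho(x))P_{\rho(x)}(f).
\]

\section{Inherited properties of the occlusion process}\label{section:inherited}

\subsection{Law of Large Numbers}

\begin{thm}[Hird and Maire, Theorem 10]\label{thm:LLN}
Statements 1 and 2 below are equivalent.
\begin{enumerate}
\item For every initial distribution $\mu$ on $\X$ and every $f\in L^1(P)$, the $K$-chain satisfies
\[
n^{-1}\sum_{t=1}^nf(X_t)\longrightarrow P(f)\quad\text{almost surely.}
\]
\item For every initial distribution $\nu$ on $\W$ and every $g\in L^1(P_\occ)$, the $K_\occ$-chain satisfies
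\[
n^{-1}\sum_{t=1}^ng(X_t,S_t,Y_t)\longrightarrow P_\occ(g)\quad\text{almost surely.}
\]
\end{enumerate}
\end{thm}

The function $g$ need not have the form $f_\occ$, and $\nu$ need not have the form $\mu\Lambda$. Section~\ref{proof:LLN} contains the proof.

\subsection{Convergence in a given norm}

\subsubsection{Normed function and measure spaces}

Let $\F$ be a class of $P$-integrable functions and let $\G\subseteq\{f_\occ:f\in\F\}$. We suppose that $f_\alpha\in\F$ whenever $f_\occ\in\G$. Hird and Maire state this condition in their Theorem~17. It is implicit in their Theorems~12 and~23, whose conclusions involve $C_{f_\alpha}$ and $\|f_\alpha\|$. In parts 1 and 3 below, $\F$ and $\G$ carry norms $\|\cdot\|$ and $\|\cdot\|_\G$, with their convention that $\|g\|_\G=\|g\|$ when $g$ depends on $x$ alone.

\begin{thm}[Hird and Maire, Theorems 12, 17 and 23]\label{thm:norms}
Let $t\ge1$, and let $\nu$ be a probability measure on $\W$ with first marginal $\mu$.
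\begin{enumerate}
\item If $\|K^tf-P(f)\|\le C_fr(t)$ for all $f\in\F$, then $\|K_\occ^tf_\occ-P_\occ(f_\occ)\|_\G\le C_{f_\alpha}r(t)$ for all $f_\occ\in\G$.
\item If $D_\F(\mu K^t,P)\le C_\mu r(t)$, then $D_\G(\nu K_\occ^t,P_\occ)\le C_\mu r(t)$.
\item If $\|\mu K^t-P\|_{*}\le C_\mu r(t)$ in the norm dual to $\|\cdot\|$, then in the norm dual to $\|\cdot\|_\G$,
\[
\|\nu K_\occ^t-P_\occ\|_{\G,*}\le\Big(\sup_{0\ne f_\occ\in\G}\frac{\|f_\alpha\|}{\|f_\occ\|_\G}\Big)C_\mu r(t).
\]
\end{enumerate}
\end{thm}

See Section~\ref{proof:norms} for the proof. For this theorem the idea is that of Hird and Maire, who obtain \eqref{eqn:factorisation} for $g=f_\occ$ by explicit integration. The kernel $\Lambda$ only shortens the calculation.

\subsubsection{Geometric ergodicity}

Hird and Maire's proof of their Theorem~20 passes through the equivalence of geometric ergodicity with a drift condition towards a small set. They also note its connection with part~2 of Theorem~\ref{thm:norms}, which tests only functions of the form $f_\occ$. Since \eqref{eqn:factorisation} holds for every bounded $g$, it controls the law of the whole triple, and in fact gives an equality.

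\begin{thm}[cf.\ Hird and Maire, Theorem 20]\label{thm:geometric}
For all $(x,s,y)\in\W$ and $t\ge1$,
\[
\|K_\occ^t((x,s,y)\to\cdot)-P_\occ\|_{TV}=\|K^t(x\to\cdot)-P\|_{TV}.
\]
In particular, suppose $K$ is geometrically ergodic, meaning that the right-hand side is at most $c(x)e^{-\lambda t}$ with $c(x)<\infty$ and $\lambda>0$. Then so is $K_\occ$, with the same $c$ and $\lambda$.
\end{thm}

The proof is in Section~\ref{proof:geometric}.

\section{Discussion}\label{section:discussion}

\subsection{Summary}

The LLN for the occlusion process follows from the two computations \eqref{eqn:average} and \eqref{eqn:maximum} below. The other four inheritance theorems follow from the identity \eqref{eqn:factorisation}.

\subsection{Extensions}

The proofs of Theorems~\ref{thm:LLN} and~\ref{thm:geometric} use nothing about $\Lambda$ except that it is a Markov kernel which keeps $x$. They therefore apply to any hidden Markov model whose hidden chain has an invariant probability measure. Also, statement~1 of Theorem~\ref{thm:LLN} enters only through the convergence $n^{-1}\sum_{t=0}^{n-1}K^th(x)\to P(h)$ for all $x$ and all bounded $h$. This condition is thus enough for statement~2, and it holds for every geometrically ergodic $K$.

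The factorisation also gives the variance of $\hat\mu_\occ$ in equilibrium. Let $f\in L^2(P)$. Under $P_\occ$ the function $f_\occ$ has mean $P(f)$ and second moment $P(f^2)$, and \eqref{eqn:factorisation} gives $P_\occ(f_\occ\, K_\occ^kf_\occ)=P(f_\alpha K^kf_\alpha)$ for $k\ge1$. Hence
\begin{equation}\label{eqn:variance}
\textup{Var}(\hat\mu_\occ)=\frac1n\textup{Var}_P(f)+\frac2{n^2}\sum_{k=1}^{n-1}(n-k)\,\textup{Cov}_P(f_\alpha,K^kf_\alpha).
\end{equation}
This corrects Proposition~7 of \citet{hird}, on which none of their five theorems depends. Its proof takes the mean of $f(X_t)$ given the whole sequence of regions to be $P_{\rho(X_t)}(f)$, which can fail. For example, let $P$ be uniform on $\{1,2,3\}$ with regions $\{1,2\}$ and $\{3\}$, and let $K$ fix $1$ and swap $2$ with $3$. For $f=(4,-2,-2)$, $\alpha\equiv1/3$ and $n=2$ we have $f_\alpha=(3,-1,-2)$. Then \eqref{eqn:variance} equals $37/6$, whereas that proposition gives $11/2$.

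\section{Appendix A: Proofs}

\subsection{Proofs for Section \ref{section:process}}

\subsubsection{Proof of Lemma \ref{lem:factorisation}}\label{proof:factorisation}

If $f$ depends on $x$ alone then $K_\occ f=K\Lambda f=Kf$, so $\{X_t\}$ is a $K$-chain. As $K_\occ g=K\Lambda g$ depends on $x$ alone, induction gives $K_\occ^tg=K^t\Lambda g$. Integrating against $\nu$ and subtracting $P_\occ(g)=P(\Lambda g)$ gives the second identity. For $\nu=P_\occ$ we have $\mu=P$, so its right-hand side vanishes, which proves invariance. \qed

\subsection{Proofs for Section \ref{section:inherited}}

\subsubsection{Proof of Theorem \ref{thm:LLN}}\label{proof:LLN}

\paragraph{1.\ $\Rightarrow$ 2.}
For $g\in L^1(P_\occ)$ put $T_n:=\sum_{t=1}^ng(W_t)$, with $T_0:=0$, and let
\[
E:=\Big\{\sup_nT_n=\infty\Big\}.
\]
It suffices to show that if $P_\occ(g)<0$ then $\PP_\nu(E)=0$ for every $\nu$. Indeed, for a general $g$ we apply this to the functions $\pm(g-P_\occ(g))-1/m$ with $m\ge1$, and obtain $\limsup_n|T_n/n-P_\occ(g)|\le1/m$ almost surely. So assume $P_\occ(g)<0$.

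\medskip\noindent\emph{The probability of $E$ does not depend on the start.}
Since $g$ is real-valued, deleting finitely many initial states of the path does not affect $E$. By \eqref{eqn:definition}, the law of $(W_2,W_3,\dots)$ under $\PP_{(x,s,y)}$ depends only on $x$. Hence $h(x):=\PP_{(x,s,y)}(E)$ defines a measurable function $h:\X\to[0,1]$, and the Markov property gives $\PP_\nu(E)=\EE_\nu[h(X_t)]$ for every $t$. Average over $t$. By statement~1 and dominated convergence,
\begin{equation}\label{eqn:average}
\PP_\nu(E)=\EE_\nu\Big[\frac1n\sum_{t=1}^nh(X_t)\Big]\longrightarrow P(h)=:p .
\end{equation}
Thus $\PP_\nu(E)=p$ for every $\nu$, point masses included.

\medskip\noindent\emph{That probability is zero.}
Take $W_1\sim P_\occ$, so that the process is stationary, and define the nonnegative integrable variables
\[
M_n:=\max_{0\le k\le n}T_k,\qquad M_n':=\max_{0\le k\le n}(T_{k+1}-T_1).
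\]
Deleting the first state turns $M_n\one_E$ into $M_n'\one_E$, so these have the same expectation. Also $M_n\le M_{n+1}=\max\{0,\,g(W_1)+M_n'\}$. Therefore
\begin{equation}\label{eqn:maximum}
0=\EE\big[(M_n-M_n')\one_E\big]\le\EE\big[\max\{-M_n',\,g(W_1)\}\one_E\big]\longrightarrow\EE\big[g(W_1)\one_E\big]=p\,P_\occ(g).
\end{equation}
The limit holds by dominated convergence: the maximum has absolute value at most $|g(W_1)|$, and $M_n'\to\infty$ on $E$. The last equality follows by conditioning on $W_1$, because $\PP_w(E)=p$ for every $w$. Since $P_\occ(g)<0$, we conclude that $p=0$.

\paragraph{2.\ $\Rightarrow$ 1.}
Take $\nu=\mu\Lambda$ and $g(x,s,y)=f(x)$. \qed

\subsubsection{Proof of Theorem \ref{thm:norms}}\label{proof:norms}

We have $\Lambda|f_\occ|\le|f|+\max_iP_i(|f|)$, so the integrals in \eqref{eqn:factorisation} exist for $g=f_\occ$ whenever the corresponding integrals of $f$ do. Thus
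\[
K_\occ^tf_\occ-P_\occ(f_\occ)=K^tf_\alpha-P(f_\alpha),\qquad(\nu K_\occ^t-P_\occ)(f_\occ)=(\mu K^t-P)(f_\alpha).
\]
Taking norms in the first identity gives part~1. The right-hand side of the second has absolute value at most $D_\F(\mu K^t,P)$, which gives part~2. In the setting of part~3 its absolute value is at most $\|\mu K^t-P\|_*\|f_\alpha\|$. Dividing by $\|f_\occ\|_\G$ and taking the supremum completes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:geometric}}\label{proof:geometric}

The map $g\mapsto\Lambda g$ sends $[0,1]$-valued functions on $\W$ to $[0,1]$-valued functions on $\X$, and it is onto because $\Lambda f=f$. In the second identity of \eqref{eqn:factorisation} put $\nu=\delta_{(x,s,y)}$, take absolute values, and take the supremum over these $g$. \qed

\begin{thebibliography}{99}

\bibitem[Hird and Maire(2024)]{hird}
M.~Hird and F.~Maire. The occlusion process: improving sampler performance with parallel computation and variational approximation. arXiv:2411.11983, version of November 2024.

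\bibitem[Douc et~al.(2023)]{douc23}
R.~Douc, A.~Durmus, A.~Enfroy, and J.~Olsson. Boost your favorite Markov chain Monte Carlo sampler using Kac's theorem: the Kick-Kac teleportation algorithm. arXiv:2201.05002, 2023.

\bibitem[Andral et~al.(2024)]{andral}
C.~Andral, R.~Douc, H.~Marival, and C.~P. Robert. The importance Markov chain. arXiv:2207.08271, version of February 2024.

\bibitem[Meyn and Tweedie(2009)]{meyn}
S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

\bibitem[Douc et~al.(2018)]{douc18}
R.~Douc, E.~Moulines, P.~Priouret, and P.~Soulier. \emph{Markov Chains}. Springer, 2018.

\bibitem[Asmussen and Glynn(2011)]{asmussen}
S.~Asmussen and P.~W. Glynn. A new proof of convergence of MCMC via the ergodic theorem. \emph{Statistics and Probability Letters}, 81:1482--1485, 2011.

\bibitem[Forr\'e(2026)]{forre}
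P.~Forr\'e. A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353, 2026.

\bibitem[Garsia(1965)]{garsia}
A.~M. Garsia. A simple proof of E.~Hopf's maximal ergodic theorem. \emph{Journal of Mathematics and Mechanics}, 14:381--382, 1965.

\bibitem[Katok and Hasselblatt(1995)]{katok}
A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem[Curien(2021)]{curien}
N.~Curien. Yet another proof of the strong law of large numbers. arXiv:2109.04315, 2021.

\bibitem[Benoist et~al.(2023)]{benoist}
T.~Benoist, J.-L. Fatras, and C.~Pellegrini. Limit theorems for quantum trajectories. arXiv:2302.06191, 2023.

\end{thebibliography}

\end{document}
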